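\documentclass[prl,twocolumn]{revtex4}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{times}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\rout}{\rho_{\mathrm{out}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The Memory Cost of Disentangling a Thermal Spin Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Direct tomography of matrix product states rests on one sweep of unitaries that disentangles a chain while holding only a few sites in memory. We ask how much memory such a sweep needs when the chain is in thermal equilibrium. At fixed nonzero temperature, every chain of $n$ qudits with bounded nearest-neighbor interactions can be brought close to a product of blocks with $O(n^{1/3})$ qudits of memory. The sweep depends on the Hamiltonian and uses mixed ancillas, none of which is discarded. The exponent is optimal. For the XX chain at any fixed finite, nonzero temperature, reaching constant fidelity with a product state, or even with a classically correlated one, takes $\Omega(n^{1/3})$ qubits of memory. This holds with or without ancillas, and even when the ground state is a gapped product state.
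\end{abstract}

\maketitle

A matrix product state (MPS) of bond dimension $\chi$ can be prepared by a staircase of unitaries, each acting on $O(\log\chi)$ adjacent sites \cite{Schon}. The direct tomography of Landon-Cardinal, Liu and Poulin \cite{LLP,Cramer} finds the inverse staircase one gate at a time, so that each gate detaches one site from the chain. A spin chain at low temperature is among their motivating examples, and they observe that the method also covers mixed states whose intervals have bounded rank.

A thermal state has full rank, so that observation does not apply to it. Still, nothing obliges a detached site to be pure. One can ask for a staircase that turns a thermal chain into a product of \emph{mixed} states, and there are reasons to expect a narrow one. Gibbs states in one dimension are approximated by matrix product operators of polynomial bond dimension \cite{KAA}. They are approximate Markov chains \cite{KB,Kuwahara}, and they are even mixtures of MPS of constant bond dimension \cite{BCP}.

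We show here that the width of the staircase must in general grow as the cube root of the length $n$ of the chain. With $k$ sites of memory, the optimal error in the worst case is of order $k^{-3}$ per site, measured by relative entropy or by the logarithm of the fidelity. The upper bound holds for all chains with bounded nearest-neighbor interactions. The lower bound holds for the XX chain in any field. In both, the temperature is arbitrary but fixed, finite and nonzero.

The results just quoted, like the constant-depth preparation of \cite{PSBM}, describe or prepare the Gibbs state by tracing something out or by forgetting a random choice. They cannot be run backward. Unitary circuits acting on mixed product states were proposed as a variational ansatz, and tested numerically, in \cite{MS}. The conditions for a local operation on a correlated state to be exactly free of dissipation were studied in \cite{LC}. We know of no earlier bound on the memory in our problem, apart from the error $O(1/k)$ per site obtained by ignoring every $k$th bond.

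Our construction has two limitations. It assumes that the Hamiltonian is known, and it uses $O(n)$ ancilla qudits in thermal states. The ancillas are part of the output and must be disentangled along with the chain. The lower bound grants the sweep arbitrary ancillas, so it applies in particular to the circuits of \cite{LLP}, which have none.

\paragraph{Sweeps}
Consider $n$ qudits of dimension $d$ in the state $\rho=e^{-\beta H}/\Tr e^{-\beta H}$, with $0<\beta<\infty$. A \emph{sweep with memory $k\geq1$} is a product $W=U_n\cdots U_1$ of unitaries
\begin{equation}
U_i:\ M_{i-1}\otimes(\text{site }i)\otimes A_i\ \longrightarrow\ O_i\otimes M_i .
\end{equation}
The memories satisfy $\dim M_i\leq d^k$, and $M_0$ and $M_n$ are trivial. The ancillas $A_i$ and the outputs $O_i$ have any finite dimensions, possibly one. The ancillas start in a product state $\omega=\bigotimes_i\omega_i$, and the sweep produces
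\begin{equation}
\rout=W(\rho\otimes\omega)W^\dagger .
\end{equation}
A staircase of gates on $k+1$ adjacent sites is a sweep with memory $k$ and no ancillas.

A state of the outputs is a \emph{product} if it has the form $\bigotimes_i\sigma_{O_i}$. It is \emph{classical} if it is diagonal in a tensor product of orthonormal bases of the $O_i$. Every product is classical. We use the fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ and the relative entropy $D$, which obeys $D(\sigma\|\rho)\geq-2\ln F(\rho,\sigma)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $d$, $\beta$ and the field $\mu$ below.

\medskip\noindent
\textbf{Theorem 1.} \emph{Let $H=\sum_xH_{x,x+1}$ with $\|H_{x,x+1}\|\leq1$. For every $k\geq C$ there are a sweep with memory $k$, whose ancillas $A_i$ and outputs $O_i$ each have dimension $d^{O(k)}$, and a product state $\sigma$, such that}
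\begin{equation}
D(\sigma\|\rout)\leq Cn/k^3 .
\end{equation}

\noindent
\textbf{Theorem 2.} \emph{Let $d=2$, $\mu\in\mathbb R$, and}
\begin{equation}\label{eq:xx}
H=\sum_{x<n}\bigl(\ket{01}\bra{10}+\ket{10}\bra{01}\bigr)_{x,x+1}+\mu\sum_x\ket1\bra1_x .
\end{equation}
\emph{If $n\geq Ck$, then every sweep with memory $k$ and every classical state $\sigma$ satisfy}
\begin{equation}
F(\rout,\sigma)\leq e^{-cn/k^3}.
\end{equation}

Theorem 1 covers (\ref{eq:xx}) after a rescaling of $\beta$. Hence the memory needed to disentangle the XX chain with fidelity $1-\epsilon\geq\frac12$, ancillas allowed, is
\begin{equation}
k=\Theta\bigl(\min\{n,(n/\epsilon)^{1/3}\}\bigr).
\end{equation}
For $\mu>2$ this chain is gapped and its ground state is $\ket0^{\otimes n}$, which needs no disentangling at all.

\paragraph{Thermal disentangling}
The idea is to move a bond instead of removing it. Let $B$ be a block of $L$ sites, and let $g$ be the term of $H$ that ties its first site to the preceding block. Take as an ancilla a spare copy $B'$ of the block, in its own Gibbs state. Suppose that a unitary $S$ exchanges the first sites of $B$ and $B'$, leaves their last sites alone, and conserves
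\begin{equation}
K=H_B+H_{B'} .
\end{equation}
Here $H_B$ is the sum of the terms inside $B$. Then $S$ turns $g$ into the corresponding term $g'$ on $B'$. The preceding block now ends in $B'$, and the chain has been cut.

Exchanging the first $x$ sites of $B$ and $B'$ changes $K$ only at the bond $(x,x+1)$, and by a bounded amount. A small battery can absorb this change. If its level spacing is of order $1/T$, the exchange can be made to conserve energy up to $O(1/T)$, at the price of spreading the seam over $O(T)$ sites. A thermal battery is often too empty to pay, so we make a series of attempts and use the first that succeeds.

Dressing an operator with an energy ladder is a standard device \cite{Aberg}, as is the windowed operator Fourier transform \cite{CKBG}. Exchanging two replicas up to a seam is familiar from classical coupling arguments \cite{vdB}. The gain of a factor $1/T$ from a slow interpolation was suggested to us by Berg's technique \cite{Berg}.

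Regard $BB'$ as a ladder with rungs $1,\ldots,L$. We use the Lieb--Robinson bound \cite{LR} in the following form. There is an absolute constant $v$ such that, under the evolution generated by any subset of the terms of $K$,
\begin{equation}\label{eq:lr}
\|[u(t),u']\|\leq C\|u\|\|u'\|e^{v|t|-r}
\end{equation}
whenever $u$ and $u'$ each act on two adjacent rungs and are at distance $r$. Set
\begin{equation}
q=\Bigl(1-\frac{e^{-20\beta}}{48}\Bigr)^{1/4},\qquad T=\frac{(1-q)(L-2)}{2v+4},
\end{equation}
and assume $L$ large enough that $T\geq16$. Let $R$ be the least integer with $q^{2R}\leq1/T$. For $r=1,\ldots,R$ put $T_r=q^{r-1}T$, so that $T_r>\sqrt T\geq4$. The unitary $S$ is built in four steps.

\begin{enumerate}
\item Choose disjoint intervals $I_1,\ldots,I_R$ among the rungs $2,\ldots,L-1$, with $|I_r|=2\lceil(v+1)T_r\rceil$. They fit by the choice of $T$. Let $K_r$ be the sum of the terms of $K$ inside $I_r$. Let $s_r$ exchange $B$ and $B'$ on all rungs from $1$ to the middle of $I_r$, and put $s_r(t)=e^{-iK_rt}s_re^{iK_rt}$.

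\item For each $r$ add a battery with levels $\ket l$, where $l=0,\ldots,\lceil5T_r\rceil$, and Hamiltonian $P_r=\sum_l(2\pi l/T_r)\ket l\bra l$. Define
\begin{align}
\hat s_{r,l}&=\frac1{T_r}\int_0^{T_r}e^{-2\pi ilt/T_r}\sin\Bigl(\frac{\pi t}{T_r}\Bigr)s_r(t)\,dt,\notag\\
J_r&=\sum_{l,l'}\hat s_{r,l'-l}\otimes\ket{l'}\bra l .
\end{align}

\item Add $R+1$ qubits with zero Hamiltonian, carrying anticommuting Hermitian unitaries $\gamma_1,\ldots,\gamma_{R+1}$. Together with the batteries they form a register $Q$ of $O(\log^2L)$ qubits. Its Hamiltonian is $P=\sum_rP_r$ and its Gibbs state is $\tau$.

\item Put $S_{R+1}=\gamma_{R+1}$ and
\begin{equation}\label{eq:rec}
S_r=\gamma_r\sin J_r+S_{r+1}\cos J_r ,
\end{equation}
and let $S=S_1$.
\end{enumerate}

Let us check that $S$ is unitary. Identify $\ket l$ with the normalized Fourier mode $e^{2\pi ilt/T_r}$ on $[0,T_r]$. Then $J_r$ is a compression of the operator of multiplication by $\sin(\pi t/T_r)s_r(t)$, so it is Hermitian and $\|J_r\|\leq1$. It is the tensor product of the plain exchange of all rungs to the left of $I_r$ with an operator on $I_r$ and battery $r$. It also commutes with the exchange of any initial segment that contains $I_r$, because $K_r$ and $s_r$ do. These two facts show that the $J_r$ commute with one another. Since $S_{r+1}$ anticommutes with $\gamma_r$, induction on (\ref{eq:rec}) shows that each $S_r$ is Hermitian with $S_r^2=1$. Note that $S$ acts trivially on rung $L$.

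We can now describe the sweep. If $n\leq k$, it stores the chain and emits it as a single output. Otherwise, divide the chain into blocks $B_1,\ldots,B_b$ with lengths between $\lfloor k/4\rfloor$ and $k/2$. On reaching the end of $B_j$, for $j\geq2$, the sweep holds $B_{j-1}$ and $B_j$. It takes in the ancilla $B_j'Q_j$ in its Gibbs state, applies the unitary $S$ of block $j$, and emits $B_{j-1}B_j'Q_j$. The block $B_b$ is emitted with the last output.

\paragraph{Accuracy}
The error made on one block is the Hermitian operator
\begin{equation}
V=S(K+P+g)S-(K+P+g').
\end{equation}
We will show that, for every state $\phi$ of the systems other than $Q$,
\begin{equation}\label{eq:V}
\|V\|\leq C,\qquad \Tr[(\phi\otimes\tau)V^2]\leq C/L^2 .
\end{equation}

First, each attempt nearly conserves energy. We have $\dot s_r(t)=-i[K_r,s_r(t)]$, and the sine vanishes at both endpoints. Integration by parts therefore shows that $[K_r+P_r,J_r]$ is the compression of multiplication by $-i(\pi/T_r)\cos(\pi t/T_r)s_r(t)$. Its norm is at most $\pi/T_r$.

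Group the remaining terms of $K$ into pairs, one from $B$ and one from $B'$ on the same bond. A pair that does not touch $I_r$ commutes with $s_r(t)$. Let $\kappa$ be one of the two pairs that join $I_r$ to its complement. It commutes with $s_r(0)$. Moreover $\dot s_r(t)=-iu(t)s_r(t)$, where $u(t)=e^{-iK_rt}ue^{iK_rt}$ and $u=K_r-s_rK_rs_r$. The operator $u$ acts on the two middle rungs of $I_r$, and $\|u\|\leq4$. So for $0\leq t\leq T_r$, Eq.~(\ref{eq:lr}) gives
\begin{equation}
\|[\kappa,s_r(t)]\|\leq\int_0^t\|[\kappa,u(t')]\|\,dt'\leq CT_re^{-T_r}.
\end{equation}
Altogether,
\begin{equation}\label{eq:cons}
\|[K+P,J_r]\|\leq C/T_r .
\end{equation}

Second, each attempt succeeds with constant probability, whatever the state of the ladder. For a unit vector $\psi$, Parseval's identity gives
\begin{align}
\sum_{l\in\mathbb Z}\|\hat s_{r,l}\psi\|^2&=\frac12,\notag\\
\sum_{l\in\mathbb Z}\Bigl(\frac{2\pi l}{T_r}\Bigr)^2\|\hat s_{r,l}\psi\|^2&\leq\Bigl(\frac\pi{T_r}+4\Bigr)^2\leq25 .
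\end{align}
The terms with $|2\pi l/T_r|\leq10$ thus contribute at least $1/4$ to the first sum. The energies of the battery run from $0$ to more than $30$. Hence $\|J_r(\psi\otimes\ket l)\|^2\geq1/4$ whenever the energy of $\ket l$ lies in $[10,20]$. At least $T_r$ of the at most $6T_r$ levels lie there, so together they have probability at least $e^{-20\beta}/6$ in the Gibbs state $\tau_r$ of the battery. Since $\cos^2x\leq1-x^2/2$ on $[-1,1]$, tracing out the battery gives the operator inequality
\begin{equation}
0\leq\Tr_{\text{battery }r}(\tau_r\cos^2J_r)\leq q^4 .
\end{equation}
The cosine is even, so $\cos J_r$ acts only on $I_r$ and battery $r$. These supports are disjoint. The products $N_r=\prod_{r'<r}\cos J_{r'}$ therefore obey
\begin{equation}\label{eq:fail}
\|N_r(\phi\otimes\tau)^{1/2}\|_2\leq q^{2(r-1)} .
\end{equation}

We now combine the two facts. The Leibniz rule applied to (\ref{eq:rec}) gives $[K+P,S]=\sum_{r\leq R}\Delta_rN_r$, where
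\begin{equation}
\Delta_r=\gamma_r[K+P,\sin J_r]+S_{r+1}[K+P,\cos J_r].
\end{equation}
Because $\|[K+P,e^{\pm iJ_r}]\|\leq\|[K+P,J_r]\|$, we have $\|\Delta_r\|\leq C/T_r$. Next, $J_r$ acts on rung $1$ as the plain exchange. So $g\sin J_r=(\sin J_r)g'$, while $\cos J_r$ commutes with $g$ and $g'$. It follows that $gS-Sg'=\Delta_{R+1}N_{R+1}$ with $\Delta_{R+1}=\gamma_{R+1}(g-g')$. Hence
\begin{equation}
V=S\sum_{r=1}^{R+1}\Delta_rN_r .
\end{equation}
This gives $\|V\|\leq CR/\sqrt T+2\leq C$. By (\ref{eq:fail}) it also gives
\begin{equation}
\|V(\phi\otimes\tau)^{1/2}\|_2\leq\frac CT\sum_{r=1}^Rq^{r-1}+2q^{2R}\leq\frac CT ,
\end{equation}
which proves (\ref{eq:V}).

It remains to show that the errors of different blocks add in quadrature. The unitaries of different blocks have disjoint supports, and none touches the last site of its block. So $\rout$ is exactly the Gibbs state of $H_0+\sum_{j\geq2}V_j$, where
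\begin{equation}
H_0=\sum_{j=2}^b\bigl(H_{B_{j-1}}+g_j'+H_{B_j'}+P_{Q_j}\bigr)+H_{B_b}.
\end{equation}
Let $\sigma$ be the Gibbs state of $H_0$, and write $\langle\cdot\rangle$ for its expectation values. It is a product over the groups $B_{j-1}B_j'Q_j$ and $B_b$. Each $Q_j$ is in its Gibbs state and uncorrelated with the rest, so (\ref{eq:V}) applies.

The operator $V_j$ acts on two consecutive groups. Thus the $V_j$ with $j$ even are independent in $\sigma$, and so are those with $j$ odd. Write $\sum_jV_j$ as the average of $2\sum_{\rm even}V_j$ and $2\sum_{\rm odd}V_j$. The convexity of $\ln\Tr\exp$, followed by the Golden--Thompson inequality $\Tr e^{X+Y}\leq\Tr e^Xe^Y$, yields
\begin{align}
D(\sigma\|\rout)&=\beta\sum_j\langle V_j\rangle+\ln\frac{\Tr e^{-\beta(H_0+\sum_jV_j)}}{\Tr e^{-\beta H_0}}\notag\\
&\leq\sum_j\Bigl(\beta\langle V_j\rangle+\frac12\ln\langle e^{-2\beta V_j}\rangle\Bigr)\notag\\
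&\leq C\sum_j\langle V_j^2\rangle .\label{eq:quad}
\end{align}
The last step uses $\|V_j\|\leq C$ and $\ln x\leq x-1$. There are $O(n/k)$ terms, each $O(1/k^2)$. This proves Theorem 1.

\paragraph{Optimality}
We turn to the XX chain. If the output of a sweep is classical, the outputs emitted so far can be measured without disturbing it. This measurement leaves only $k$ qubits of coherence to the left of the current position, and it does not touch the sites to the right. We will define a quantity, analogous to the pressure of the Jordan--Wigner fermions, that is small on the left and of order one on the right. Its gradient is bounded by the disturbance. It must change over $O(k)$ sites, so the disturbance is at least $c/k$.

We first need to know that a small subspace cannot retain many anticommuting observables. The following is a fermionic counterpart of the Faber--Krahn inequality for the hypercube \cite{FT}. The identity in its proof is the one behind the partial transpose of fermionic Gaussian states \cite{EZ}. Inner products of operators are Hilbert--Schmidt.

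\medskip\noindent
\textbf{Lemma 1.} \emph{On $\mathcal H_1\otimes\mathcal H_2$ let $\gamma_i=g_i\otimes Z$ for $i=1,\ldots,M$, where the $g_i$ are anticommuting Hermitian unitaries and $Z$ is a Hermitian unitary. Let $Y$ be Hermitian and supported on $\mathcal V\otimes\mathcal H_2$, with $\dim\mathcal V\leq\chi$. Then}
\begin{equation}
\sum_i\Tr(Y\gamma_iY\gamma_i)\leq2\sqrt{M\ln(2\chi^2)}\;\|Y\|_2^2 .
\end{equation}

To prove this, take $\|Y\|_2=1$ and call the left side $\lambda$. The maps $Y\mapsto\gamma_iY\gamma_i$ are commuting self-adjoint involutions. Let $s>0$ and $t=\tanh s$. Jensen's inequality for the exponential of their sum gives
\begin{equation}\label{eq:jensen}
e^{s\lambda}\leq(\cosh s)^M\sum_{I\subseteq\{1,\ldots,M\}}t^{|I|}\Tr(Y\gamma_IY\gamma_I^\dagger),
\end{equation}
where $\gamma_I$ is the ordered product over $I$. Write $Y=\sum_{a,b}\ket a\bra b\otimes Y_{ab}$ in an orthonormal basis of $\mathcal V$. The trace in (\ref{eq:jensen}) equals
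\begin{equation}
\sum_{a,b,a',b'}\bra{b,b'}g_I\otimes g_I^\dagger\ket{a',a}\,\Tr\bigl(Y_{ab}Z^{|I|}Y_{a'b'}Z^{|I|}\bigr).
\end{equation}
The last factor depends on $I$ only through the parity of $|I|$, and its modulus is at most $\|Y_{ab}\|_2\|Y_{a'b'}\|_2$.

Now $g_I^\dagger=(-1)^{|I|(|I|-1)/2}g_I$. So the sums of $t^{|I|}g_I\otimes g_I^\dagger$ over even and over odd $|I|$ are $(\Xi+\Xi^\dagger)/2$ and $(\Xi-\Xi^\dagger)/2i$, where $\Xi=\prod_{l=1}^M(1+it\,g_l\otimes g_l)$. Each has norm at most $(1+t^2)^{M/2}$. Since $\sum_{a,b}\|Y_{ab}\|_2\leq\chi$, we obtain
\begin{equation}
e^{s\lambda}\leq2\chi^2(\cosh2s)^{M/2}\leq2\chi^2e^{Ms^2}.
\end{equation}
The choice $s^2=\ln(2\chi^2)/M$ proves the lemma.

Next we bound the disturbance. Let $\xi=\sqrt{\rho\otimes\omega}$, with $\rho$ the Gibbs state of (\ref{eq:xx}). A \emph{dephasing} is a map $\E(O)=\sum_y\Pi_yO\Pi_y$, where the $\Pi_y$ are orthogonal projectors that sum to the identity. It preserves positivity, and it is an orthogonal projection in the space of operators.

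\medskip\noindent
\textbf{Lemma 2.} \emph{There is an integer $C_0$, depending only on $\beta$ and $\mu$, with the following property. Let $m=C_0k$ and $0\leq j\leq n-3m$. Let $\E'$ be any dephasing that acts on the sites $x\leq j$ and the ancillas. Let $\E$ be a dephasing whose projectors act on the sites $x\leq j+2m$ and some of the ancillas, and have rank at most $2^k$ on those systems. Then}
\begin{equation}
\|\E\E'(\xi)\|_2^2\leq(1-c/k^2)\,\|\E'(\xi)\|_2^2 .
\end{equation}

Put $X=\E'(\xi)/\|\E'(\xi)\|_2$, $Y=\E(X)$ and $\eta=\|X-Y\|_2$. Then $Y\geq0$ and $\|Y\|_2^2=1-\eta^2$, so we must show that $\eta\geq c/k$. We may assume that $\eta$ is smaller than any given constant. The argument has four steps.

\emph{(i) The thermal relation survives dephasing.} Let $a_x=\ket0\bra1_x\prod_{x'>x}Z_{x'}$, where $Z_{x'}$ is the Pauli matrix. The strings point to the right. Then $H=\sum h_{xx'}a_x^\dagger a_{x'}$, where $h$ is $\mu$ plus the adjacency matrix of the path. For $f\in\mathbb C^n$ write $a^\dagger(f)=\sum_xf_xa_x^\dagger$, an operator of norm $\|f\|$. With $G=e^{-\beta h/2}$ we have
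\begin{equation}\label{eq:kms}
\xi^sa^\dagger(f)=a^\dagger(G^sf)\,\xi^s\qquad(s>0).
\end{equation}

The spectrum of $G$ lies in $[1/G_0,G_0]$, where $G_0=e^{\beta(|\mu|+2)/2}$. So $\Omega=1-G/G_0$ has norm at most $1-G_0^{-2}$. Let $\Lambda$ be the diagonal matrix with entries $e^{-\alpha(x-j)}$. Since $\|\Lambda h\Lambda^{-1}-h\|\leq2(e^\alpha-1)$, we can fix constants $\alpha>0$ and $z<1$ such that
\begin{equation}\label{eq:weights}
\|\Omega\|,\ \|\Lambda\Omega\Lambda^{-1}\|\leq z,\qquad\|\Lambda G^{\pm1}\Lambda^{-1}\|\leq C .
\end{equation}

For Hermitian operators, $-O'\leq O\leq O'$ implies $\|O\|_2\leq\|O'\|_2$, because $\Tr[(O'-O)(O'+O)]\geq0$. Splitting an arbitrary $O$ into its Hermitian and anti-Hermitian parts, we deduce that
\begin{equation}\label{eq:rel}
\|\E'(\xi^{1/2}O\xi^{1/2})\|_2\leq2\|O\|\,\|\E'(\xi)\|_2 .
\end{equation}
This bound is relative, which matters because $\|\E'(\xi)\|_2$ may be exponentially small.

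Let $f_-$ be the restriction of $f$ to $x\leq j$, so that $\|f_-\|\leq\|\Lambda f\|$. The operator $a^\dagger(f-f_-)$ commutes with the projectors of $\E'$. Also $\xi a^\dagger(f_-)=\xi^{1/2}a^\dagger(G^{1/2}f_-)\xi^{1/2}$. Hence (\ref{eq:rel}) gives
\begin{equation}
\|\E'(\xi a^\dagger(f))-\E'(\xi)a^\dagger(f)\|_2\leq C\|\Lambda f\|\,\|\E'(\xi)\|_2 .
\end{equation}
The same bound holds with $a^\dagger(f)$ on the left. Apply $\E'$ to (\ref{eq:kms}) with $s=1$, and then replace $X$ by $Y$. The result is
\begin{equation}\label{eq:akms}
\|Ya^\dagger(f)-a^\dagger(Gf)Y\|_2\leq C\nu(f),
\end{equation}
where $\nu(f)=\eta\|f\|+\|\Lambda f\|$. If $f$ is a unit vector supported on $x>j+m$, then $\nu(f)\leq\delta:=\eta+e^{-\alpha m}$.

\emph{(ii) The pressure varies slowly.} Define two linear maps from $\mathbb C^n$ to operators,
\begin{equation}
\cL f=Y\,\E(a^\dagger(f)),\qquad\cR f=\E(a^\dagger(f))\,Y .
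\end{equation}
Both are contractions. Since $Y$ commutes with the projectors of $\E$, applying $\E$ to (\ref{eq:akms}) gives
\begin{equation}\label{eq:LR}
\|\cL f-\cR Gf\|_2\leq C\nu(f).
\end{equation}
The $n\times n$ matrix $\Gamma=\cL^\dagger\cR$ satisfies $\langle f,\Gamma f\rangle=\|Y^{1/2}\E(a^\dagger(f))Y^{1/2}\|_2^2$. Therefore $0\leq\Gamma\leq1$ and $\Gamma=\cR^\dagger\cL$. So
\begin{equation}
\langle f,[\Gamma,G]f'\rangle=\langle\cL f,\cR Gf'\rangle-\langle\cR Gf,\cL f'\rangle .
\end{equation}
By (\ref{eq:LR}), both terms are close to $\langle\cL f,\cL f'\rangle$, and
\begin{equation}\label{eq:comm}
|\langle f,[\Gamma,G]f'\rangle|\leq C\bigl(\nu(f)\|f'\|+\|f\|\nu(f')\bigr).
\end{equation}

We transfer this bound from $G$ to $h$. Up to a multiple of the identity, $h=(2/\beta)\sum_{r\geq1}\Omega^r/r$. Also $[\Gamma,\Omega^r]=\sum_{l=0}^{r-1}\Omega^l[\Gamma,\Omega]\Omega^{r-1-l}$. By (\ref{eq:weights}), each factor $\Omega$ shrinks both $\|\cdot\|$ and $\nu$ by a factor $z$. The series therefore converges geometrically, and (\ref{eq:comm}) holds with $h$ in place of $G$.

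Define the pressure at site $x$ by
\begin{equation}
p_x=\Gamma_{xx}-\re\Gamma_{x-1,x+1}.
\end{equation}
Multiplying out the matrices shows that $p_{x+1}-p_x=\re[\Gamma,h]_{x+1,x}$. Hence, for $j+m+2\leq x,x'\leq j+3m-1$,
\begin{equation}\label{eq:grad}
|p_x-p_{x'}|\leq Cm\delta .
\end{equation}

\emph{(iii) The pressure is small on the left.} Let $Y_y=\Pi_yY\Pi_y$, so that $\Gamma_{xx}=\sum_y\Tr(a_xY_ya_x^\dagger Y_y)$. The sum of $\Tr(Y_y\gamma Y_y\gamma)$ over the two Majorana operators $\gamma=a_x+a_x^\dagger$ and $\gamma=i(a_x^\dagger-a_x)$ equals $4\Tr(a_xY_ya_x^\dagger Y_y)$.

Apply Lemma 1 to each $Y_y$ and the $2m$ Majorana operators with $j+m<x\leq j+2m$. Here $\mathcal V$ is the range of $\Pi_y$, and $Z$ is the part of the string beyond site $j+2m$. Since $\ln(2\cdot4^k)\leq3k$ and $\sum_y\|Y_y\|_2^2\leq1$,
\begin{equation}
\sum_{x=j+m+1}^{j+2m}\Gamma_{xx}\leq\frac12\sqrt{6mk}.
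\end{equation}
Positivity gives $p_x\leq\Gamma_{xx}+(\Gamma_{x-1,x-1}+\Gamma_{x+1,x+1})/2$. So one of the $m-2$ interior sites of this interval has
\begin{equation}\label{eq:left}
p_x\leq\frac{\sqrt{6mk}}{m-2}.
\end{equation}

\emph{(iv) The pressure is large on the right.} Let $f$ be a unit vector supported on $x>j+2m$. Then $\E(a^\dagger(f))=a^\dagger(f)$, and the anticommutation relations give $\|\cL f\|_2^2+\|\cR f\|_2^2=\|Y\|_2^2$. Using (\ref{eq:LR}) for $f$ and for $G^{-1}f$, we find
\begin{align}
1-\eta^2&\leq|\langle f,\Gamma Gf\rangle|+|\langle G^{-1}f,\Gamma f\rangle|+C\delta\notag\\
&\leq2G_0\langle f,\Gamma f\rangle^{1/2}+C\delta .
\end{align}
For small $\eta$ and large $C_0$, this gives $\langle f,\Gamma f\rangle\geq c_1:=(4G_0)^{-2}$.

Take $f=(e_{x-1}-e_{x+1})/\sqrt2$, where the $e_x$ are the standard basis vectors, and sum over $j+2m+2\leq x\leq j+3m-1$. The sum of the $\langle f,\Gamma f\rangle$ differs from the sum of the $p_x$ by boundary terms of total size at most $1$. So one of these sites has
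\begin{equation}\label{eq:right}
p_x\geq c_1-\frac1{m-2}.
\end{equation}

For $C_0$ large enough, (\ref{eq:grad}), (\ref{eq:left}) and (\ref{eq:right}) give $c_1/2\leq Cm(\eta+e^{-\alpha m})$, and also $Cme^{-\alpha m}\leq c_1/4$. Hence $\eta\geq c/m$, which proves Lemma 2.

Theorem 2 follows by iteration. Fix bases of the outputs in which $\sigma$ is diagonal, and let $W_x=U_x\cdots U_1$. Let $\E_x$ be the dephasing with projectors
\begin{equation}
W_x^\dagger\bigl(\ket y\bra y_{O_1\cdots O_x}\otimes I_{M_x}\bigr)W_x ,
\end{equation}
and let $\E_0$ be the identity. These projectors have rank at most $2^k$ on the first $x$ sites and their ancillas. They are nested, so $\E_{x'}\E_x=\E_{x'}$ for $x\leq x'$. If $n\geq3m$, we can apply Lemma 2 with $j=0,2m,4m,\ldots$ at least $n/5m$ times. This gives $\|\E_n(\xi)\|_2\leq e^{-cn/k^3}$.

H\"older's inequality gives $F(\rho_1,\rho_2)\leq\|\rho_1^{1/4}\rho_2^{1/4}\|_2$ for any two states. The operator $W^\dagger\sqrt\sigma\,W$ has unit Hilbert--Schmidt norm and is fixed by $\E_n$. Therefore
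\begin{equation}\label{eq:fid}
F(\rout,\sigma)^2\leq\langle\xi,W^\dagger\sqrt\sigma\,W\rangle\leq\|\E_n(\xi)\|_2 ,
\end{equation}
which completes the proof. Only the support, rank and nesting of the projectors were used. The bound thus persists if each $U_i$ may be controlled by the basis labels of all earlier outputs, that is, if classical memory is free.

\paragraph{Markov chains and shallow circuits}
It may seem that the approximate Markov property should have given a much narrower sweep. Divide the chain into consecutive regions $\mathsf A$, $\mathsf B$, $\mathsf C$, with $|\mathsf B|=k$. In a Gibbs state, $I(\mathsf A:\mathsf C|\mathsf B)$ decays faster than any power of $k$ \cite{KB,Kuwahara}. A state for which it vanishes, an exact Markov chain, can be split inside $\mathsf B$. By \cite{HJPW}, there is then a decomposition $\mathsf B=\bigoplus_ib_i^L\otimes b_i^R$ in which
\begin{equation}
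\sigma=\bigoplus_iw_i\,\sigma_{\mathsf Ab_i^L}\otimes\sigma_{b_i^R\mathsf C}.
\end{equation}
Ibinson, Linden and Winter \cite{ILW} constructed states that are much farther from this form than their conditional mutual information suggests. Our bounds show that the thermal XX chain is such a state.

Indeed, tensor the rank-one eigenprojectors of $\sigma_{\mathsf Ab_i^L}$ with the identity on $b_i^R$. This gives a dephasing on $\mathsf{AB}$ that fixes $\sqrt\sigma$ and has rank at most $\dim\mathsf B$. Suppose that $|\mathsf A|,|\mathsf C|\geq Ck$. Lemma 2 with $\E'$ the identity, followed by the argument of (\ref{eq:fid}), shows that every exact Markov chain $\sigma$ obeys
\begin{equation}\label{eq:markov}
1-F(\rho,\sigma)\geq c/k^2 .
\end{equation}
With other constants, the same holds if an ancilla of $O(k)$ qubits is appended to $\mathsf B$.

In that setting the exponent is sharp. For any chain as in Theorem 1, append $B'Q$ to the block $B=\mathsf B$ and apply $S$. By (\ref{eq:V}) and (\ref{eq:quad}), the result is within relative entropy $C/k^2$ of a product across $\mathsf AB'Q:\mathsf{BC}$. Such a product is an exact Markov chain, and it remains one when $S$ is undone.

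Theorem 2 also limits the product spectrum ansatz of \cite{MS}, in which a nearest-neighbor unitary circuit of depth $\ell$ acts on a product of mixed qubits. The inverse circuit is a sweep with memory $\ell$, since site $x$ can be emitted once site $x+\ell$ has been read. Moreover, $D(\sigma\|\rho)/\beta$ is the excess free energy of $\sigma$. So for the XX chain with $n\geq C\ell$, every state of the ansatz misses the equilibrium free energy by at least $c/\ell^3$ per site. Replacing the product input by an arbitrary classical distribution does not remove this bound.

\paragraph{Conclusion}
At fixed finite, nonzero temperature, one sweep with ancillas disentangles any bounded nearest-neighbor chain using $O(n^{1/3})$ qudits of memory, and the XX chain needs this much. The windows of a direct tomography protocol for that chain would therefore have dimension $\exp(\Omega(n^{1/3}))$. This limits the method and does not make the state hard to learn, since thermal chains can be learned efficiently from local measurements \cite{KG}. The comparison between direct and local methods drawn in \cite{LLP} for pure states is thus reversed for this thermal state. We do not know whether $O(n^{1/3})$ memory suffices without ancillas, or which interacting chains obey the lower bound.

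\end{document}
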